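# Beyond the Factor of Two – Optimal Jaccard and Cardinality Estimation from SuperMinHash Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

The SuperMinHash algorithm keeps a histogram of its signature values in order to leave a loop early. This paper asks what that histogram reveals about the sets. For signature size $m$ and union size $u\ll m$, weighting matches by the histogram keeps the Jaccard estimate unbiased and reduces its variance relative to MinHash by a factor of order $\ln(m/u)$ instead of two. For $\sqrt{m\ln m}\ll u\ll m$ we determine the smallest error of any estimator, including the leading constant. For $u\ll\sqrt{m\ln m}$ the signatures reveal the exact set sizes and the exact Jaccard index.

## 1 Introduction

Two finite nonempty sets $A$ and $B$ are commonly compared through their Jaccard index

$$J=\frac{|A\cap B|}{|A\cup B|}.$$

Minwise hashing replaces each set by a signature of $m$ numbers from which $J$ can be estimated. The precision depends both on how the signature is computed and on how it is evaluated. This paper is about the evaluation.

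We write $U:=A\cup B$ and $u:=|U|$. The elements of $A\setminus B$, $B\setminus A$, and $A\cap B$ have *type* 1, 2, and 3, respectively. There are $n_t$ elements of type $t$, and $x_t:=n_t/u$, so that $x_3=J$. Hash functions are assumed to be fully random. An estimator sees only the two signatures.

### 1.1 MinHash Algorithm

MinHash [2] stores $h_j(S)=\min_{d\in S}r_j(d)$ for $j=0,\dots,m-1$, where the $r_j(d)$ are independent and uniform on $[0,1)$. The fraction of matching components

$$\hat J=\frac1m\sum_{j=0}^{m-1}I\big(h_j(A)=h_j(B)\big)\tag{1}$$

has mean $J$ and variance $J(1-J)/m$.

### 1.2 SuperMinHash Algorithm

Ertl's SuperMinHash [6] also draws an independent uniform permutation $\pi(d)$ of $\{0,\dots,m-1\}$ for every element and stores

$$h_j(S)=\min_{d\in S}\big(r_j(d)+\pi_j(d)\big).\tag{2}$$

From now on $h_j$ refers to (2). Estimator (1) stays unbiased, and its variance is multiplied by a factor $\alpha(m,u)$ that is close to $1/2$ for $1\ll u\ll m$. To save time, the algorithm maintains a histogram of the integer parts $\lfloor h_j\rfloor$. This histogram is not used for estimation.

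Fast similarity sketching [5] likewise fills a signature in rounds, which its authors describe as a mixture of sampling with and without replacement. One permutation hashing [11] corresponds to the first round alone, and densification schemes such as [10] fill the remaining components.

### 1.3 Improved Estimators

Signature values are known to carry information beyond the number of matches [4, 7, 9]. The closest work is SetSketch [7], which gives estimators for cardinalities and joint quantities and includes a variant with the same kind of dependence as (2). Its estimators are derived for independent components, and the benefit of dependence for small sets is observed experimentally. To our knowledge, the attainable precision for signature (2) has not been determined, and no unbounded gain over (1) has been shown for it.

### 1.4 Outline

We first present an unbiased replacement for (1) whose variance factor tends to zero as $m/u$ grows. We then refine it into an estimator of $n_1,n_2,n_3$ that is asymptotically optimal among all functions of the signatures. We also show that MinHash and one permutation hashing admit no such gain. Both new estimators can be applied to signatures that have already been stored.

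The optimality statements concern signature (2). A sketch that retains element identities, such as a list of the $m$ smallest hash values, is exact for $u\le m$.

## 2 Histogram Estimator

We say that $d$ *visits* index $j$ at *level* $l$ if $\pi_j(d)=l$. The union signature is available as $h_j(U)=\min(h_j(A),h_j(B))$. We define

$$b_l:=|\{j:\lfloor h_j(U)\rfloor=l\}|,\qquad F_l^S:=|\{j:h_j(S)<l\}|,\qquad F_l:=F_l^U.$$

Thus $(b_l)$ is the histogram of [6] for the union, and $F_{l+1}=b_0+\dots+b_l$. Let $M_l$ be the number of matches among the $b_l$ components of level $l$.

The idea is as follows. Every element makes exactly one visit per level. If no visit were covered by a smaller value, we would have $b_l=u$ and $M_l=n_3$. At level $l$ only a fraction of about $F_{l+1}/m$ of the visits is covered. The low levels are therefore almost complete counts of the union and deserve much more weight than (1) gives them. This suggests

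$$\hat J_w:=\frac1W\sum_{l=0}^{m-1}\frac{M_l}{F_{l+1}},\qquad W:=\sum_{l=0}^{m-1}\frac{b_l}{F_{l+1}}.\tag{3}$$

**Algorithm 1.** Calculation of estimator (3).

```
Require: signatures h(A) and h(B)
Ensure:  unbiased estimate of J
  b[0..m-1] ← 0;  M[0..m-1] ← 0
  for j ← 0, ..., m-1
      l ← floor(min(h_j(A), h_j(B)))
      b[l] ← b[l] + 1
      if h_j(A) = h_j(B) then M[l] ← M[l] + 1
  F ← 0;  W ← 0;  X ← 0
  for l ← 0, ..., m-1
      F ← F + b[l];  W ← W + b[l]/F;  X ← X + M[l]/F
  return X/W
```

### 2.1 Optimization

Estimator (3) ignores the larger of two unequal components, which can show a visit that is covered in the union signature. To use this information, assume $u\le m/4$. For $S\in\{A,B,U\}$ and $R\in\{A,B\}$ let

$$X_l^S:=|\{j:h_j(U)\ge l,\ \lfloor h_j(S)\rfloor=l\}|,\qquad Y_l^R:=|\{j:h_j(U)<l,\ \lfloor h_j(R)\rfloor=l\}|.$$

Level 0 provides estimates $\kappa^{S,R}\in[0,1]$ of $|S\cap R|/|R|$. With $G:=X_0^A+X_0^B-X_0^U$ we set

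$$\kappa^{U,R}=\kappa^{R,R}:=1,\qquad \kappa^{B,A}:=G/X_0^A,\qquad \kappa^{A,B}:=G/X_0^B.$$

Every level $1\le l\le\tau:=\max\{l:F_l\le m/2\}$ then gives its own estimate of $|S|$,

$$Z_l^S:=\sum_{i=0}^{X_l^S-1}\frac{m-l}{m-F_l-i}+\sum_{R\in\{A,B\}}\kappa^{S,R}\left(Y_l^R-\frac{F_l-F_l^R}{m-F_l}X_l^R\right).\tag{4}$$

The first sum applies the inverse probability idea of [3, 13] within one level. The second is a correction with mean zero. With $H_\tau$ the harmonic number, we combine the levels as

$$\hat N^S:=\frac1{H_\tau}\sum_{l=1}^{\tau}\frac{Z_l^S}{l}.\tag{5}$$

Finally we put $\hat n_1:=\hat N^U-\hat N^B$, $\hat n_2:=\hat N^U-\hat N^A$, and $\hat n_3:=\hat N^A+\hat N^B-\hat N^U$. The estimator $\hat J_*$ is $\hat n_3/\hat N^U$ clipped to $[0,1]$, and 0 if $\hat N^U\le0$.

Only integer parts of signature values enter these formulas. For a single set ($A=B$) the correction vanishes, and (5) is a function of the histogram alone.

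### 2.2 Precision

All proofs are in the appendix. For every $m$ and every $u\ge2$, the estimator $\hat J_w$ is unbiased and

$$\operatorname{Var}(\hat J_w)=\frac{J(1-J)}m\,\beta(m,u),\qquad \beta(m,u):=\frac m{u-1}\operatorname E\left(\frac1{W^2}\sum_l\frac{b_l(u-b_l)}{F_{l+1}^2}\right).\tag{6}$$

Like $\alpha$, the factor $\beta$ does not depend on $J$. It satisfies

$$\beta(m,u)\le\frac u{u-1}\cdot\frac{1+\ln(1+m/u)}{H_{m/u}^2},\tag{7}$$

where $H_y:=\sum_{k\ge1}\big(\frac1k-\frac1{k+y}\big)\ge\ln(1+y)$ for $y\ge0$. We abbreviate

$$\Lambda:=\ln(m/u).$$

Then $\beta\le(1+o(1))/\Lambda$ whenever both $u$ and $m/u$ tend to infinity.

There is also a gain at every fixed ratio. Let $m\to\infty$ with $u/m\to\lambda\in(0,\infty)$, and put $p_l:=e^{-\lambda l}(1-e^{-\lambda})/\lambda$ and $v_l:=1/(1-e^{-\lambda(l+1)})$. Then

$$\lim\beta(m,u)=\frac{\sum_{l\ge0}p_l(1-p_l)v_l^2}{\lambda\big(\sum_{l\ge0}p_lv_l\big)^2}\;<\;1-\frac{\tanh(\lambda/2)}\lambda=\lim\alpha(m,u).\tag{8}$$

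**Table 1.** Limiting variance relative to MinHash, evaluated from (8).

| $m/u$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| estimator (1) | 0.538 | 0.500 | 0.500 | 0.500 |
| estimator (3) | 0.482 | 0.251 | 0.162 | 0.119 |

The error of the optimized estimator is described by the quadratic form

$$\Gamma(c):=\sum_{t=1}^3c_t^2x_t-x_2\frac{(c_1x_1+c_3x_3)^2}{x_1+x_3}-x_1\frac{(c_2x_2+c_3x_3)^2}{x_2+x_3}.$$

Write $n=(n_1,n_2,n_3)$. For all sets with $u\le m/4$ and all $c\in[-1,1]^3$,

$$\operatorname E(c\cdot\hat n-c\cdot n)^2\le\frac{u^2}{m\Lambda}\Big(\Gamma(c)+O(1/\Lambda)\Big)\tag{9}$$

with an absolute implied constant. For a single set the relative mean squared error of the cardinality estimate is thus at most $(1+O(1/\Lambda))/(m\Lambda)$. For the Jaccard index we obtain, uniformly as $m/u\to\infty$,

$$\operatorname E(\hat J_*-J)^2\le\frac{V+o(1)}{m\Lambda},\qquad V:=J(1-J)-J^2\left(\frac{x_1^3}{1-x_1}+\frac{x_2^3}{1-x_2}\right).\tag{10}$$

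### 2.3 Optimality

The leading terms of (9) and (10) cannot be improved. Consider any sequence of instances with

$$m\to\infty,\qquad \frac u{\sqrt{m\ln m}}\to\infty,\qquad \frac um\to0,\tag{11}$$

in which $x_1,x_2,x_3$ converge to positive limits. Let $\mathcal N$ be the set of size triples $n'$ with $\max_t|n'_t-n_t|\le u/\sqrt m$, and let $J(n')$ be the corresponding Jaccard index. For fixed $c$, every estimator $T$, biased or not, satisfies

$$\max_{n'\in\mathcal N}\operatorname E_{n'}(T-c\cdot n')^2\ge\frac{u^2}{m\Lambda}\big(\Gamma(c)-o(1)\big),\tag{12}$$

$$\max_{n'\in\mathcal N}\operatorname E_{n'}\big(T-J(n')\big)^2\ge\frac{V-o(1)}{m\Lambda}.\tag{13}$$

Bound (12) also holds for a single set, with $n_1'=n_2'=0$ and $\Gamma(c)=c_3^2$.

Since $T$ may use the full real values, the fractional parts add no information to leading order. If $|A|=|B|$, then $V\ge0.94\,J(1-J)$, so Algorithm 1 is already nearly optimal. In contrast, for MinHash signatures and for one permutation hashing signatures the left side of (13) is $\Omega(1/m)$.

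### 2.4 Exact Recovery

By (9) and Markov's inequality, rounding $\hat n$ returns $n$ except with probability $O(u^2/(m\Lambda))$. Hence, if

$$u=o\big(\sqrt{m\ln m}\big),$$

the signatures yield the exact values of $|A|$, $|B|$, and $J$ with probability tending to one.

This order is best possible. Under the assumptions of Section 2.3, adding one element of any type changes the distribution of the signatures by $o(1)$ in total variation. For MinHash this already happens when $u/\sqrt m\to\infty$.

### 2.5 Runtime

All counts in (3) and (4) follow from one pass over the signatures and from prefix sums. The inner sums of (4) have $\sum_lX_l^S\le m$ terms in total. Both estimators therefore take $O(m)$ time, like (1).

## 3 Conclusion

The factor of two reported for SuperMinHash comes from counting all matches equally. The signature itself supports a factor of $\ln(m/u)$, which a histogram-weighted count achieves without bias. In the range (11) we have found the optimal leading constant for set sizes, intersection size, and Jaccard index, and below that range these quantities can be recovered exactly. We have not determined the optimal constants at the two boundaries $u=\Theta(\sqrt{m\ln m})$ and $u=\Theta(m)$.

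## Appendix

### A. Levels

Index $j$ is *open* for $S$ at level $l$ if $h_j(S)\ge l$, and *closed* otherwise. Let $\mathcal F_l$ record all visits below level $l$, including their fractional parts. Given $\mathcal F_l$, the elements make their next visits independently, each uniformly among the $m-l$ indices it has not yet visited. An index open for $S$ has been visited by no element of $S$. This gives the basic property:

> **(L)** Given $\mathcal F_l$, every element of $S$ visits every index open for $S$ with probability $1/(m-l)$, with a uniform fractional part and independently of the other elements.

For nonempty $S$ we have $l\le F_l^S\le|S|l$. A given index is open with probability $(1-l/m)^{|S|}$. Two given indices are both open with probability $\big(\frac{(m-l)(m-l-1)}{m(m-1)}\big)^{|S|}\le(1-l/m)^{2|S|}$. Therefore

$$\operatorname E(m-F_l^S)=m(1-l/m)^{|S|},\qquad \operatorname{Var}(F_l^S)\le\min\big(|S|l,\ me^{-|S|l/m}\big).\tag{14}$$

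### B. Proof of (6), (7), and (8)

Call the element attaining $h_j(U)$ the *owner* of $j$. Almost surely, $j$ is a match exactly if its owner has type 3. Let $O_l:=\{j:\lfloor h_j(U)\rfloor=l\}$. The owners of the indices in $O_l$ are distinct.

By (L), the conditional law of $O_l$ and its owners depends on $\mathcal F_l$ only through $O_0,\dots,O_{l-1}$, and it is invariant under permutations of $U$. Multiplying these conditional laws shows that, given all sets $O_l$, the owners of different levels are independent uniform samples without replacement.

The $M_l$ are then independent and hypergeometric, with mean $Jb_l$ and variance $J(1-J)b_l(u-b_l)/(u-1)$. This proves unbiasedness and (6). With equal weights the same argument gives

$$\alpha(m,u)=\frac{\operatorname E\sum_lb_l(u-b_l)}{m(u-1)}.\tag{15}$$

To prove (7) we first bound $W$. The function $H_y$ is concave for $y>-1$, and $H_y-H_{y-1}=1/y$. For $F>0$, the function $b\mapsto H_{F/u}-H_{(F-b)/u}$ is therefore convex on $[0,u]$ with end values $0$ and $u/F$. So it is at most $b/F$. We also have $b_l/F_{l+1}\le\ln(F_{l+1}/F_l)$ for $l\ge1$. Telescoping both bounds gives

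$$H_{m/u}\le W\le1+\ln(m/b_0).\tag{16}$$

Next we use an identity of Pathak [12]. Given $O_0$, the index visited by a fixed element at level 0 is uniform on $O_0$. It is thus the largest index of $O_0$ with probability $\operatorname E(1/b_0)$. Computing this probability directly yields

$$\operatorname E(m/b_0)=\sum_{k=1}^m(k/m)^{u-1}\le1+m/u.\tag{17}$$

By Jensen's inequality, $\operatorname EW\le1+\ln(1+m/u)$.

The difference $u-b_l$ counts the elements that own no index of $O_l$. Fix $d$, and let $b'\le b_l$ be the number of indices open for $U$ that the other elements visit at level $l$. If $d$ owns no index of $O_l$, then $b_l=b'$, and $d$ has visited a closed index or one of these $b'$ indices. Given $\mathcal F_l$ and the other visits, such a visit has probability

$$\frac{F_l+b'-l}{m-l}\le\frac{F_l+b'}m.$$

Hence

$$\operatorname E\left(I(d\text{ owns no index of }O_l)\frac{b_l}{F_{l+1}^2}\right)\le\frac1m\operatorname E\frac{b'}{F_l+b'}\le\frac1m\operatorname E\frac{b_l}{F_{l+1}}.$$

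Summing over $d$ and $l$ gives $\operatorname E\sum_lb_l(u-b_l)/F_{l+1}^2\le(u/m)\operatorname EW$. Together with (16) this proves (7).

Now let $u/m\to\lambda$. By (14), $b_l/u\to p_l$ and $m/F_{l+1}\to v_l$ in probability for each $l$. The levels $l\ge k$ contribute at most $(m-F_k)/F_k$ to $W$ and at most $u(m-F_k)/F_k^2$ to the sum in (6). The limits of both bounds vanish as $k\to\infty$. So the random variable whose mean is $\beta$ converges in probability to the fraction in (8).

This variable is at most $2m/b_0$, because $F_{l+1}\ge b_0$ and $W\ge1$. By (17), the mean of $m/b_0$ converges to $v_0$, which is also its limit in probability. Hence $m/b_0$ is uniformly integrable, and the limit of $\beta$ follows. Likewise, bounded convergence in (15) gives

$$\alpha\to\lambda\sum_lp_l(1-p_l)=1-\tanh(\lambda/2)/\lambda.$$

To compare the limits, let $\langle\cdot\rangle$ denote the average with probabilities $\lambda p_l$, and let $q_l:=1-p_l$. The sequence $v_l$ strictly decreases and $q_l$ strictly increases. Moreover, $v_lq_l=(1-ay)/(1-y)$ with $y=e^{-\lambda(l+1)}$ and $a=(e^\lambda-1)/\lambda>1$, so $v_lq_l$ strictly increases. Two applications of Chebyshev's sum inequality give

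$$\langle v^2q\rangle<\langle v\rangle\langle vq\rangle<\langle v\rangle^2\langle q\rangle,$$

which is the inequality in (8).

### C. Proof of (9) and (10)

Let $L:=\lfloor m/(2u)\rfloor\ge2$. Then $L\le\tau\le m/2$, $H_L=\Lambda+O(1)$, and $H_L\ge\Lambda/2$. The event $l\le\tau$ is determined by $\mathcal F_l$, and on it $m-F_l-u\ge m/4$.

On this event $\operatorname E(Z_l^S\mid\mathcal F_l)=|S|$. To see this, let the elements of $S$ make their visits one after another. If $i$ indices open for $U$ have been hit, the next element hits a new one with probability $(m-F_l-i)/(m-l)>0$. The first sum in (4) then grows by the reciprocal of this probability, so every element adds 1 in expectation. The correction has mean zero because all indices open for $R$ are hit by $R$ with the same probability.

Put $\theta:=c\cdot n$ and

$$Z_l:=(c_3-c_2)Z_l^A+(c_3-c_1)Z_l^B+(c_1+c_2-c_3)Z_l^U.$$

Then $c\cdot\hat n-\theta=H_\tau^{-1}\sum_{l\ge1}I(l\le\tau)(Z_l-\theta)/l$. The summands are martingale differences, so

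$$\operatorname E(c\cdot\hat n-\theta)^2\le\frac1{H_L^2}\sum_{l\ge1}\frac{\sigma_l^2}{l^2},\qquad\sigma_l^2:=\operatorname E\big(I(l\le\tau)(Z_l-\theta)^2\big).\tag{18}$$

The Efron–Stein inequality [1, Theorem 3.1] states that a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_i\operatorname E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$-th variable. Let $\Delta_d$ be $Z_l$ minus the value obtained when the visit of $d$ at level $l$ is omitted, and let $t(d)$ be the type of $d$. Applying the inequality conditionally on $\mathcal F_l$ gives

$$\sigma_l^2\le\sum_{d\in U}\operatorname E\big(I(l\le\tau)(\Delta_d-c_{t(d)})^2\big).\tag{19}$$

All coefficients in (4) are bounded. Hence $\Delta_d=O(1)$ and $\sigma_l^2=O(u)$.

For $l\le L$ we need a finer bound. The two corrections enter $Z_l$ with coefficients

$$\hat\varphi_A=c_1+(c_3-c_1)\kappa^{B,A},\qquad\hat\varphi_B=c_2+(c_3-c_2)\kappa^{A,B}.$$

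Except with probability $u/m$, no other element visits the same index as $d$ at level $l$. There are then three cases.

- If the index is open for $U$, then $\Delta_d=c_{t(d)}+O(ul/m)$, because $F_l\le ul$.
- If it is open for exactly one $R\in\{A,B\}$ and $d\in R$, then $\Delta_d=\hat\varphi_R$.
- Otherwise $\Delta_d=0$.

We replace $\hat\varphi_A$ and $\hat\varphi_B$ by the constants

$$\varphi_A:=\frac{c_1x_1+c_3x_3}{x_1+x_3},\qquad\varphi_B:=\frac{c_2x_2+c_3x_3}{x_2+x_3}.$$

Each deficit $|S|-X_0^S$ lies in $[0,u-b_0]$. Consequently

$$\big||A|\kappa^{B,A}-n_3\big|\le|G-n_3|+|A|-X_0^A=O(u-b_0),$$

and similarly for $B$. As $\operatorname E(u-b_0)\le u^2/(2m)$, the replacement changes (19) by $O(u^2/m)$.

Define $\varphi_{12}=\varphi_{32}:=\varphi_A$, $\varphi_{21}=\varphi_{31}:=\varphi_B$, and $\varphi_{ts}:=0$ otherwise. Suppose $d$ has type $t$ and its index was visited at lower levels by type $s$ and by no other type. This has probability at most $n_sl/m$, and after the replacement the cases above give $\Delta_d=\varphi_{ts}$. Earlier visits by two different types have probability $O((ul/m)^2)$. Expanding the squares shows that

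$$\sum_{t,s}x_tx_s(c_t-\varphi_{ts})^2=\Gamma(c).\tag{20}$$

For $l\le L$ we therefore obtain

$$\sigma_l^2\le\frac{u^2l}m\Gamma(c)+O\left(\frac{u^3l^2}{m^2}+\frac{u^2}m\right).$$

The levels $l>L$ add $O(u/L)=O(u^2/m)$ to the sum in (18). That sum is thus at most $(u^2/m)(\Gamma(c)H_L+O(1))$, which proves (9).

For (10) take $c=(-J,-J,1-J)$. Then $c\cdot n=0$, $c\cdot\hat n=\hat n_3-J\hat N^U$, and $\Gamma(c)=V$. For $0<\varepsilon<1$,

$$\operatorname E(\hat J_*-J)^2\le\frac{\operatorname E(c\cdot\hat n)^2}{(1-\varepsilon)^2u^2}+P\big(\hat N^U<(1-\varepsilon)u\big).$$

If the visits are revealed one at a time, the martingale ending in $H_\tau(\hat N^U-u)$ has $u$ increments of size $O(1/l)$ at level $l$. Azuma's inequality bounds the last probability by $\exp(-\Omega(\varepsilon^2u\Lambda^2))$. For $\varepsilon=\Lambda^{-1/3}$ this is $o(1/(m\Lambda))$ uniformly in $u$, because $m=ue^\Lambda$. This proves (10).

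### D. Distance Between Signature Distributions

We use the Hellinger distance, $\operatorname{hd}^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric that does not increase under a common randomized map. Its square is subadditive over independent components. The total variation distance lies between $\operatorname{hd}^2/2$ and $\operatorname{hd}$. We need three standard estimates and include their short proofs.

*Binomial distributions.* The ratio of the probabilities of $k$ under $\operatorname{Bin}(\nu,1-q)$ and $\operatorname{Bin}(\nu+1,1-q)$ is $(\nu+1-k)/((\nu+1)q)$. Using $(\sqrt y-1)^2\le(y-1)^2$, we get

$$\operatorname{hd}^2\big(\operatorname{Bin}(\nu,1-q),\operatorname{Bin}(\nu+1,1-q)\big)\le\frac{1-q}{(\nu+1)q}.\tag{21}$$

*Shifted multinomial distributions.* Fix an integer vector $z=(0,z_1,z_2,z_3)$ with sum $\delta$. Let $N$ and $N'$ be multinomial with probabilities $(\rho_0,\dots,\rho_3)$ and with $\nu$ and $\nu+\delta$ trials, respectively. As $\mu:=\min_{s\ge1}\nu\rho_s\to\infty$,

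$$\operatorname{hd}^2(N+z,N')\le\frac14\sum_{s=1}^3\frac{z_s^2}{\nu\rho_s}+O(\mu^{-7/6}).\tag{22}$$

For an outcome $k$, put $\xi_s:=k_s/((\nu+\delta)\rho_s)-1$. By Chernoff's bound, $\max_{s\ge1}|\xi_s|>\mu^{-1/3}$ has probability $\exp(-\Omega(\mu^{1/3}))$ under both laws. For all other outcomes,

$$\frac{P(N+z=k)}{P(N'=k)}=\frac{\nu!}{(\nu+\delta)!}\prod_{s=1}^3\frac{k_s!}{(k_s-z_s)!\,\rho_s^{z_s}}=1+\sum_{s=1}^3z_s\xi_s+O(\mu^{-2/3}).$$

Under $N'$, the sum $\sum_sz_s\xi_s$ has second moment $(\sum_sz_s^2/\rho_s-\delta^2)/(\nu+\delta)$. Expanding the square root of the ratio gives (22).

*Sequences.* Let $P$ and $Q$ be laws of a finite sequence. Let $\epsilon_i$ be the squared distance between their conditional laws at step $i$, as a function of the history. If $P(\sum_i\epsilon_i>\epsilon)\le\zeta$, then

$$\operatorname{hd}(P,Q)\le\sqrt\epsilon+\sqrt{2\zeta}.\tag{23}$$

Let $P'$ follow $P$ while the running sum, including the current step, is at most $\epsilon$, and follow $Q$ afterwards. Then $\operatorname{hd}^2(P,P')\le2\zeta$. The squared distance of two joint laws is at most that of their first steps plus the supremum of the conditional squared distance of the rest. Induction gives $\operatorname{hd}^2(P',Q)\le\epsilon$, and (23) follows.

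Now assume (11), let $x_t>0$ denote the limiting proportions, and put

$$\gamma:=m\Lambda/u^2=\Lambda e^\Lambda/u.$$

By (11), $\gamma\to0$. Let $P_n$ be the law of the pair of signatures. Fix a nonzero integer $3\times3$ array $(z_{ts})$ with

$$z_{12}+z_{32}=0,\qquad z_{21}+z_{31}=0,\tag{24}$$

and set $\delta_t:=\sum_sz_{ts}$ and $\Psi:=\sum_{t,s}z_{ts}^2/(x_tx_s)$. We claim that

$$\operatorname{hd}^2(P_n,P_{n+\delta})\le\frac\gamma4\big(\Psi+o(1)\big).\tag{25}$$

To prove this, we first reveal the level 0 visits, with fractional parts, of a fixed set $C\subset A\cap B$. We use the size $|C|=\lfloor n_3/2\rfloor$ under both laws, so this step has distance zero. Then we reveal the signature values level by level. The additional information can only increase the distance.

Let $g_l:=F_l^A+F_l^B-F_l$ be the number of indices closed for both sets. By (L), the conditional law of a level $l\ge1$ depends only on the size triple and on the sets of open indices. It is defined whenever $g_l\ge l$, and both laws preserve this condition.

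Put $\eta:=\Lambda^{-1/2}$ and $L':=\lfloor\eta m/u\rfloor$. Under $P_n$, the following statements hold except with probability $o(\gamma)$.

1. At least $n_3/8$ indices satisfy $h_j(C)<1/2$.
2. $\big|F_l^S-|S|l\big|\le2\eta ul$ for $1\le l\le L'$ and $S\in\{A,B,U\}$.
3. $\sum_{l\ge1}(m-g_l)\le2m^2/n_3$.
4. $g_l=m$ for $l\ge m^{2/3}$.

The count in statement 1 has mean $(1+o(1))n_3/4$, and its indicators are pairwise negatively correlated. By Chebyshev's inequality the statement fails with probability $O(1/u)$.

In statement 2 the mean is within $\eta ul$ of $|S|l$. By (14), the failure probability is at most $3\sum_{l\le L'}1/(\eta^2ul)=O(\Lambda^2/u)$.

For statements 3 and 4 we use $g_l\ge F_l^{A\cap B}$. By (14), $\sum_{l\ge1}(m-F_l^{A\cap B})$ has mean at most $m^2/n_3$ and standard deviation at most $2m^{3/2}/n_3$. So statement 3 fails with probability at most $4/m$. Statement 4 fails with probability at most $m\exp(-n_3m^{-1/3})$. All four bounds are $o(\gamma)$.

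It remains to sum the conditional squared distances along a history that satisfies these statements.

*Level 0.* Call the visit of an element outside $C$ *hidden* if an element of $C$ has a smaller value at the same index. By statement 1 this has probability $q\ge n_3/(16m)$. Given the number of visits of each type that are not hidden, level 0 can be generated without knowing $n$. These numbers are independent binomials. By (21) and the triangle inequality, the contribution is $O(m/u^2)=o(\gamma)$.

*Levels $1\le l\le L'$.* Now call a visit hidden if its index is closed for each of $A$ and $B$ that contains the element. We sort the visits of type $t$ into four cells.

- Visits to indices open for both sets form cell $(t,0)$.
- Visits of types 1 and 3 to indices open only for $A$ form cells $(1,2)$ and $(3,2)$.
- Visits of types 2 and 3 to indices open only for $B$ form cells $(2,1)$ and $(3,1)$.
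- Hidden visits of type 3 form cell $(3,3)$. Hidden visits of type $t\in\{1,2\}$ are split at random between $(t,t)$ and $(t,3)$ in the ratio $x_t:x_3$.

There are $F_l-F_l^R$ indices open only for $R$. The probabilities of a hidden visit for the three types are $(F_l^A-l)/(m-l)$, $(F_l^B-l)/(m-l)$, and $(g_l-l)/(m-l)$. By (L) and statement 2, cell $(t,s)$ with $s\ge1$ therefore has probability $(1+o(1))x_sul/m$, uniformly in $l$. Its expected count is $(1+o(1))x_tx_su^2l/m$, which tends to infinity.

The cell counts $N_{ts}$ form three independent multinomial vectors. The signature values of level $l$ can be generated, without knowing $n$, from the five numbers

$$N_{10},\quad N_{20},\quad N_{30},\quad N_{12}+N_{32},\quad N_{21}+N_{31}.$$

By (24), these numbers do not change when $z_{ts}$ is added to $N_{ts}$. We may therefore compare the shifted counts under $n$ with the counts under $n+\delta$. By (22), level $l$ contributes at most $(\Psi+o(1))m/(4u^2l)$. As $H_{L'}\le1+\Lambda$, these levels together contribute at most $(\Psi+o(1))\gamma/4$.

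*Levels $l>L'$.* By statement 4 only levels $l<m^{2/3}$ contribute. There $g_l\ge g_{L'}=(x_3+o(1))\eta m$. For large $m$ and every type, the probability $q$ of a hidden visit thus satisfies

$$q\ge\frac{g_l-l}{m-l}\ge\frac{x_3\eta}2,\qquad1-q\le\frac{2(m-g_l)}m.$$

As for level 0, (21) bounds the contribution of level $l$ by $O((m-g_l)/(\eta um))$. By statement 3 the total is $O(m/(\eta u^2))=o(\gamma)$.

Adding the three parts and applying (23) proves (25). For a single set the same proof applies with only the cells $(3,0)$ and $(3,3)$, with $z_{33}=1$ and $\Psi=1$.

Taking $z_{t3}=1$ and all other entries zero adds one element of type $t$. Since $\gamma\to0$, this proves the total variation statement for SuperMinHash in Section 2.4.

### E. Proof of (12) and (13)

We use a discrete form of the van Trees inequality [8]. Let $P_1,\dots,P_K$ be laws whose consecutive squared Hellinger distances are at most $D$. If an estimator $T$ satisfies $\operatorname E_k(T-k)^2\le\mathcal R<\infty$ for all $k$, then

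$$(4\mathcal R+1)\big(D+\pi^2/K^2\big)\ge1.\tag{26}$$

For the proof, let $a_k:=\sqrt{2/(K+1)}\,\sin(\pi k/(K+1))$. Then $\sum_ka_k^2=1$ and $\sum_{k=0}^K(a_{k+1}-a_k)^2\le\pi^2/K^2$. Let $f_k$ be $a_k$ times the square root of the density of $P_k$, with $f_0=f_{K+1}=0$. Direct expansion gives

$$\sum_{k=0}^K\int(f_{k+1}-f_k)^2\le D+\frac{\pi^2}{K^2},\qquad\sum_{k=0}^K\int\left(T-k-\tfrac12\right)^2(f_{k+1}+f_k)^2\le4\mathcal R+1.$$

Summation by parts gives

$$\sum_{k=0}^K\int\left(T-k-\tfrac12\right)(f_{k+1}^2-f_k^2)=1.$$

The Cauchy–Schwarz inequality now yields (26).

Take an array as in (24) with $c\cdot\delta\ne0$. We apply (26) to the laws $P_{n+k\delta}$ with $K:=\lfloor u/(\sqrt m\max_t|\delta_t|)\rfloor$. All these triples lie in $\mathcal N$, and $1/K^2=O(m/u^2)=o(\gamma)$. Bound (25) holds along every admissible sequence, hence uniformly in $k$. Since $\gamma\to0$, we get $\mathcal R\ge(1-o(1))/(\Psi\gamma)$. The worst mean squared error in estimating $c\cdot n+k\,c\cdot\delta$ is therefore at least

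$$(1-o(1))\frac{(c\cdot\delta)^2}{\Psi}\cdot\frac{u^2}{m\Lambda}.\tag{27}$$

We may assume $\Gamma(c)>0$. The real array $z_{ts}=x_tx_s(c_t-\varphi_{ts})$ satisfies (24), and so $\sum_{t,s}\varphi_{ts}z_{ts}=0$. By (20), it has $c\cdot\delta=\Psi=\Gamma(c)$. The ratio $(c\cdot\delta)^2/\Psi$ is continuous and invariant under scaling, and rational arrays are dense in the subspace (24). Integer arrays thus bring the ratio arbitrarily close to $\Gamma(c)$. This proves (12).

For $c=(-J,-J,1-J)$ and $k\le K$ we have

$$J(n+k\delta)=J+k\,\frac{c\cdot\delta}u+O(1/m).$$

The vector $c$ converges, and the remainder is $o(1/\sqrt{m\Lambda})$. Hence the same argument proves (13).

Finally we turn to the other two signatures. For MinHash, reveal the minimum of each type in each component. After the transformation $y\mapsto-\ln(1-y)$, these are independent exponential variables with rates $n_t$. The squared distance between rates $\nu$ and $\nu+1$ is

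$$2-\frac{4\sqrt{\nu(\nu+1)}}{2\nu+1}\le\frac1{2\nu^2}.$$

Adding one element therefore gives squared distance $O(m/u^2)$, which proves the MinHash statement in Section 2.4.

A one permutation hashing signature is distributed like level 0 of (2). The level 0 argument in Appendix D, together with (23), gives the same bound $O(m/u^2)$. In both cases (26) with $\delta=(0,0,1)$ yields $\mathcal R=\Omega(u^2/m)$, and hence a mean squared error of $\Omega(1/m)$ for $J$.
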